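# Limits of the vector Halanay method in delayed observer-based control of 2D parabolic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Fridman analysed a finite-dimensional observer-based controller for the 2D heat equation with fast-varying delays by means of a vector of quadratic Lyapunov functionals. We determine how much this method gains and where it stops. For non-local actuation and sensing and a fixed small delay bound, we give plants for which their vector LMIs find the least stabilizing observer dimension $N$ up to a constant factor, whereas their scalar LMIs need dimension of order $N^{2-\epsilon}$. Our main result concerns an unstable plant with one Neumann actuator and an input delay with unrestricted derivative. A finite vector of nonnegative homogeneous polynomial functionals of even degree $p$, chosen independently of the delay functions, can dominate the $H^s$ norm and satisfy a Halanay inequality only if $s<3/2-2/p$ or $(p,s)=(2,1/2)$. In all these cases we construct such a vector, for large $N$ and small delays. The least degree is therefore six for the $H^1$ norm. It is four for a boundary measurement that is not orthogonal to the actuator. An example shows that the LMIs stated by Wang and Fridman for Neumann actuation do not imply stability. We give corrected LMIs, which also cover boundary actuation with boundary sensing.

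**Key words:** 2D parabolic PDEs, time delay, vector Halanay inequality, polynomial Lyapunov functionals, lower bounds.

## 1 Introduction

Finite-dimensional observer-based controllers for parabolic PDEs can be designed from linear matrix inequalities (LMIs) [2]. In 1D, fast-varying delays were treated in [3] by a Lyapunov functional and the scalar Halanay inequality. Sampled-data boundary control with a point sensor was treated in [4] by dynamic extension. Delay-free designs with unbounded input and output operators in higher dimensions appear in [5, 6].

Wang and Fridman [1] studied the delayed 2D problem. They kept the functionals for the controller and for the neglected modes separate, and coupled them by the vector Halanay inequality of [7]. Their evidence that this improves on the scalar inequality is numerical. They considered three actuator–sensor configurations, leaving out boundary actuation with boundary sensing.

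Two known obstructions are close to our subject. First, a coercive quadratic input-to-state Lyapunov function forces the input operator to be $L^2$-admissible [8], and boundary inputs are often $L^p$-admissible only for larger $p$ [9]. That argument integrates a dissipation inequality along inputs with arbitrarily high peaks. It does not apply to a Halanay inequality along closed-loop solutions, where the input only takes past values of the control and the right-hand side contains a supremum. Second, stable switched ODEs may require polynomial Lyapunov functions of arbitrarily high degree [10]. That phenomenon occurs near the stability boundary, whereas ours holds for arbitrarily small delays.

This paper makes the following contributions.

- In place of the numerical comparison in [1], we prove a separation between its two LMI tests for non-local actuation and sensing. For a fixed small delay bound, the scalar test can need almost the square of the dimension that the vector test needs (Theorem 2.2).
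- Going beyond [8], we allow functionals with any finite number of components, arbitrary memory and any degree. For one Neumann actuator and no bound on the delay derivative, we find exactly which Sobolev norms each degree can certify, including the endpoints (Theorem 3.1). Theorem 4.1 treats the boundary output.
- We show that [1, Thm. 4.1] is false as stated (Section 5). We replace it by a condition valid in all four configurations (Theorem 2.1), using mode-by-mode small-gain estimates of the kind found in [11, 12].

*Notations and preliminaries.* The domain $\Omega\subset\mathbb R^2$ is bounded and connected, and is either $C^2$ or a rectangle. Its boundary consists of a Dirichlet part $\Gamma_D$ and a relatively open Neumann part $\Gamma_N$, both of positive length. Let $\mathcal A=-\Delta$ be defined by its quadratic form on $\{f\in H^1(\Omega):f|_{\Gamma_D}=0\}$. It has orthonormal eigenfunctions $\phi_n$ and eigenvalues $0<\lambda_1<\lambda_2\le\cdots$, with $\lambda_n\asymp n$ by Weyl's law. Here $\asymp$ means equality up to positive constant factors. We use the spectral norms
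$$\|f\|_{H^s}^2=\sum_n\lambda_n^s\langle f,\phi_n\rangle^2,\qquad \|f\|_N^2=\sum_{n>N}|\langle f,\phi_n\rangle|^2 .$$
In particular $\|f\|_{H^1}=\|\nabla f\|_{L^2}$. We write $|x|_P^2=x^TPx$. The constant $C>0$ may change from line to line.

The next lemma is a sum formula of Kuznecov type (cf. [13]).

**Lemma 1.1.** *Let $b,c\in L^2(\Gamma_N)$, $b_n=\int_{\Gamma_N}b\phi_n$ and $c_n=\int_{\Gamma_N}c\phi_n$. As $\Lambda\to\infty$ and $t\downarrow0$,*
$$\Lambda^{-1/2}\sum_{\lambda_n\le\Lambda}b_nc_n\to\frac2\pi\int_{\Gamma_N}bc,\qquad \sqrt{\pi t}\,\sum_nb_nc_ne^{-\lambda_nt}\to\int_{\Gamma_N}bc .$$

*Proof.* By polarization we may take $c=b$. For $k\ge1$ put $\|f\|_{(k)}^2=\|\nabla f\|_{L^2}^2+k^2\|f\|_{L^2}^2$. The squared dual norm of $f\mapsto\int_{\Gamma_N}bf$ is $R_k=\sum b_n^2/(\lambda_n+k^2)$. The trace inequality $k\|f\|^2_{L^2(\partial\Omega)}\le C\|f\|_{(k)}^2$ gives $kR_k\le C\|b\|^2$.

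We claim that $kR_k\to\|b\|^2$. By the last bound and density, we may assume that $b$ is the trace of a $C^2$ function $\tilde b$. We may also take its support away from $\Gamma_D$ and the corners, in a collar where the distance $\mathrm d$ to $\partial\Omega$ is $C^2$. The function $\psi=k^{-1}\tilde be^{-k\mathrm d}$ satisfies
$$\partial_{\mathbf n}\psi=b+O(k^{-1}),\qquad (k^2-\Delta)\psi=O(e^{-k\mathrm d}).$$
Green's formula gives $\langle\psi,f\rangle_{(k)}=\int_{\Gamma_N}bf+O(k^{-3/2})\|f\|_{(k)}$. Hence $\sqrt{R_k}=\|\psi\|_{(k)}+O(k^{-3/2})$. Taking $f=\psi$ gives $k\|\psi\|_{(k)}^2\to\|b\|^2$, which proves the claim.

Karamata's theorem [14, Thm. 1.7.4] states that, for nondecreasing $F$, the relation $\int_0^\infty(\lambda+x)^{-1}dF(\lambda)\sim Ax^{-1/2}$ implies $F(\Lambda)\sim\frac2\pi A\Lambda^{1/2}$. This gives the first limit. The second follows by integration by parts. ∎

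## 2 Non-local actuation and measurement

### 2.1 System, controller and the two tests

We set up all configurations together, since later sections use the same closed loop. The plant is $z_t=\Delta z+qz$ with $z(0)=z_0\in\mathcal D(\mathcal A)$. Throughout, it is unstable: $a:=q-\lambda_1>0$. With $\mu_n=\lambda_n-q$, its modal form is
$$\dot z_n=-\mu_nz_n+b_n^Tv(t),\qquad v(t)=u(t-\tau_u(t)),\qquad y(t)=\mathcal Cz(t-\tau_y(t)),\tag{2.1}$$
where $u,y\in\mathbb R^d$ and $\mathcal Cz=\sum c_nz_n$.

A non-local actuator has $b_n=\int_\Omega b\phi_n$. A Neumann actuator, $\partial_{\mathbf n}z=b^Tv$ on $\Gamma_N$, has $b_n=\int_{\Gamma_N}b\phi_n$. Non-local and boundary sensors are defined likewise. All shape functions are square integrable, so Lemma 1.1 gives
$$\sum_{\lambda_n\le\Lambda}(|b_n|^2+|c_n|^2)\le C\Lambda^{1/2}.\tag{2.2}$$
The delays are measurable with values in $[\tau_m,\tau_M]$, where $0\le\tau_m<\tau_M$. All signals vanish for $t<0$.

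Fix $N_0$ with $\mu:=\mu_{N_0+1}>0$, and let $N\ge N_0$. The controller of [1] is
$$\dot{\hat z}_n=-\mu_n\hat z_n+b_n^Tv+l_n\Big[y(t)-\sum_{i\le N}c_i\hat z_i(t-\tau_y)\Big],\quad n\le N,\qquad u=-K_0\hat z^{N_0}.\tag{2.3}$$
Here $\hat z(0)=0$, $l_n=0$ for $n>N_0$, and the superscript $N_0$ selects the first $N_0$ coordinates. By (2.2), $\sup_{[0,t]}|\mathcal Cz|\le C(\|z_0\|_{H^1}+\sup_{[0,t]}|v|)$ on bounded intervals. Picard iteration therefore gives a unique global solution, and $z$ is continuous in $H^1$.

Let $A_0=\operatorname{diag}(-\mu_n)$, $B_0=\operatorname{col}(b_n^T)$, $L_0=\operatorname{col}(l_n)$ for $n\le N_0$, and $C_0=[c_1,\dots,c_{N_0}]$. The gains are always *stabilizing*, meaning that
$$F_0=\begin{bmatrix}A_0-B_0K_0&L_0C_0\\0&A_0-L_0C_0\end{bmatrix}$$
is Hurwitz. Put $e_n=z_n-\hat z_n$, $X=\operatorname{col}(\hat z^{N_0},e^{N_0})$, and
$$\mathcal K_0=[K_0,0],\quad \mathcal C_0=[0,C_0],\quad \mathcal B_0=\operatorname{col}(B_0,0),\quad \mathcal L_0=\operatorname{col}(L_0,-L_0).$$
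(The two blocks of $\mathcal C_0$ are interchanged by a misprint in [1].) For $i\in\{y,u\}$, with $E_y=I$ and $E_u=\mathcal K_0$, let
$$\nu_i=E_i[X(t)-X(t-\tau_i)],\qquad \theta_i=E_i[X(t-\tau_i)-X(t-\tau_M)].$$
Then
$$\dot X=f:=F_0X+\mathcal B_0\nu_u-\mathcal L_0\mathcal C_0\nu_y+\mathcal L_0\eta,\qquad \eta(t)=\eta_0(t-\tau_y),$$
where, for $t\ge0$,
$$\begin{aligned}\eta_0(t)&=\sum_{N_0<n\le N}c_ne_n+\sum_{n>N}c_nz_n\\&=\sum_{n>N_0}c_ne^{-\mu_nt}z_n(0)+\sum_{n>N}c_nb_n^T\int_0^te^{-\mu_nr}v(t-r)\,dr.\end{aligned}\tag{2.4}$$

The decision variables of [1] are $\delta>0$, matrices $P,S_i,R_i>0$, and $G_i$ with $\left[\begin{smallmatrix}R_i&G_i\\ G_i^T&R_i\end{smallmatrix}\right]\ge0$. They define
$$V_0=|X|_P^2+\sum_i\int_{t-\tau_M}^te^{2\delta(r-t)}\Big[|E_iX(r)|_{S_i}^2+\tau_M(r-t+\tau_M)|E_i\dot X(r)|_{R_i}^2\Big]dr .$$
The Jensen and Park inequalities give $\dot V_0+2\delta V_0\le\Psi$ for a.e. $t\ge\tau_M$ [1, Sec. 2.2]. Here $\Psi$ is the following quadratic form in $(X,\eta,\nu_i,\theta_i)$:
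$$\begin{aligned}\Psi={}&2X^TPf+2\delta|X|_P^2+\sum_i\big(|E_iX|_{S_i}^2+\tau_M^2|E_if|_{R_i}^2\big)\\&-e^{-2\delta\tau_M}\sum_i\big(|E_iX-\nu_i-\theta_i|_{S_i}^2+|\nu_i|_{R_i}^2+2\nu_i^TG_i\theta_i+|\theta_i|_{R_i}^2\big).\end{aligned}$$

For $\gamma\ge0$ consider the LMIs
$$\mathrm V(\gamma):\qquad \Psi\le2\delta|\eta|^2,\qquad \gamma^2\mathcal K_0^T\mathcal K_0<P .$$
For non-local shapes let $\sigma_N=\|b\|_N\|c\|_N$. When comparing the tests we assume $\sigma_N>0$ for all $N$.

After the best choice $\alpha=\mu_{N+1}$ of its Young parameter, the *vector test* [1, Thm. 2.1] reads
$$\Psi\le\frac{2\delta_1}{\|c\|_N^{2}}|\eta|^2,\qquad \|b\|_N^2\mathcal K_0^T\mathcal K_0<\beta_0P,\qquad \delta_1\beta_0<\delta\mu_{N+1}^2 .$$
Rescaling the matrices turns it into $\mathrm V(\sigma_N/\mu_{N+1})$.

The *scalar test* [1, Rem. 2.3] asks for $0<\delta_1<\delta$ and $\alpha_1,\alpha_2>0$ such that $\delta+\frac1{2\alpha_1}+\frac1{2\alpha_2}<\mu_{N+1}$ and the form
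$$\Psi-2\delta_1|X-\nu_y|_P^2-\frac{2\delta_1}{\|c\|_N^2}|\eta|^2+\|b\|_N^2\big(\alpha_1|\mathcal K_0X|^2+\alpha_2|\nu_u|^2\big)\tag{2.5}$$
is negative definite.

### 2.2 Stability analysis and comparison of the tests

For small $\tau_M$ the decision variables can be chosen so that
$$\Psi-2\delta|\eta|^2\ \text{ is negative definite.}\tag{2.6}$$
Indeed, take a small $\delta$ and a Lyapunov matrix $P_1$ for $F_0+\delta I$. At $\tau_M=0$, $S_i=G_i=0$ and $R_i=I$, (2.6) holds when $P$ is a small multiple of $P_1$. It persists for small $S_i>0$ and $\tau_M>0$. This choice involves only $A_0,B_0,C_0$ and the gains, and it satisfies $\mathrm V(\gamma)$ for all small $\gamma$.

In any configuration, define
$$\gamma_N=\sum_{n>N}\frac{|b_n||c_n|}{\mu_n}.$$
By (2.2), $\gamma_N=O(\lambda_N^{-1/2})$. Suppose that $\mathrm V(\gamma_N)$ holds. Then $\gamma'|u|\le\sqrt{V_0}$ for some $\gamma'>\gamma_N$, and
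$$\dot V_0\le2\delta(|\eta|^2-V_0).\tag{2.7}$$
For $0<\delta_0<\min(\delta,\mu)$ write $[w]_T=\sup_{t\le T}e^{\delta_0t}|w(t)|$. From (2.7) and (2.4),
$$\gamma'[u]_T\le(1-\delta_0/\delta)^{-1/2}[\eta]_T+C\|z_0\|_{H^1},$$
$$[\eta]_T\le e^{2\delta_0\tau_M}\sum_{n>N}\frac{|b_n||c_n|}{\mu_n-\delta_0}\,[u]_T+C\|z_0\|_{H^1}.$$
For small $\delta_0$ the loop gain is below one, so $u$, $\eta$ and $X$ decay at rate $\delta_0$. For $n>N_0$, (2.1) then gives
$$|z_n(t)|\le e^{-\delta_0t}\big(|z_n(0)|+C|b_n|\lambda_n^{-1}\|z_0\|_{H^1}\big).$$
Since $\sum\lambda_n^{s-2}|b_n|^2<\infty$ for $s<3/2$, we have proved:

**Theorem 2.1.** *Consider (2.1), (2.3) with stabilizing gains, non-local or Neumann actuation, and non-local or boundary sensing. If $\mathrm V(\gamma_N)$ is feasible, there is $\delta_0>0$ such that, for each $s<3/2$ and all delays with values in $[\tau_m,\tau_M]$,*
$$\|z(t)\|_{H^s}+|\hat z(t)|\le Ce^{-\delta_0t}\|z_0\|_{H^2}.$$
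*These LMIs are feasible for small $\tau_M$ and all large $N$.*

For non-local shapes $\gamma_N\le\sigma_N/\mu_{N+1}$, so this contains the vector test. The next lemma gives a converse.

**Lemma 2.1.** *Let $N_0=d=1$, $b_1=c_1=1$ and $\sum_{n>N}b_nc_n/\mu_n\ge1/a$. For all stabilizing gains and every constant delay $\tau_u=\tau_y=\tau$, the solution with $z_0=\phi_1$ has unbounded control.*

*Proof.* Put $D_N(\omega)=\sum_{n>N}b_nc_n/(\omega+\mu_n)$. The Laplace transform $\tilde u$ of $u$ satisfies $Q(\omega)\tilde u(\omega)=-K_0L_0e^{-\omega\tau}$, where
$$Q(\omega)=(\omega-a+K_0e^{-\omega\tau})(\omega-a+L_0e^{-\omega\tau})+K_0L_0(\omega-a)e^{-2\omega\tau}D_N(\omega).$$
Since $K_0,L_0>a$, we have $Q(0)\le(K_0-a)(L_0-a)-K_0L_0<0<Q(a)$. So $Q$ vanishes somewhere in $(0,a)$, and $\tilde u$ cannot be analytic in $\operatorname{Re}\omega>0$. ∎

We now derive necessary conditions for the two tests. Let $g_0=\|\mathcal K_0F_0^{-1}\mathcal L_0\|$. Take $\nu_i=\theta_i=0$ and $X=-F_0^{-1}\mathcal L_0\eta$. Then $f=0$ and $\Psi\ge2\delta|X|_P^2$. The vector test therefore implies
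$$g_0\sigma_N<\mu_{N+1}.\tag{2.8}$$
Since $\alpha_1>1/(2\mu_{N+1})$, the scalar test implies $g_0^2\sigma_N^2<4\delta\mu_{N+1}$.

To bound $\delta$, let $X$ be the unit vector of the coordinate $e_1$. Take $\nu_y=X$ and set the other arguments to zero. Then $f=aX$, and (2.5) is at least $(a^2\tau_M^2-e^{-2\delta\tau_M})|X|_{R_y}^2$. Hence $\delta\tau_M<\ln\frac1{a\tau_M}$, and the scalar test implies
$$g_0^2\sigma_N^2<\frac{4\mu_{N+1}}{\tau_M}\ln\frac1{a\tau_M}.\tag{2.9}$$

Conversely, divide the matrices in (2.6) by $2\|c\|_N^2$, and take $\delta_1=\delta/2$ and $\alpha_1=\alpha_2=2/\mu_{N+1}$. This shows that
$$\text{the scalar test is feasible if }\mu_{N+1}>2\delta\text{ and }\sigma_N^2/\mu_{N+1}\text{ is small enough.}\tag{2.10}$$
If (2.8) holds at $N$ and $g_0>0$, then (2.10) applies at every dimension $N'\ge CN^2$, because $\sigma_{N'}\le\sigma_N$.

To see that the square is nearly attained, let $\lambda_1<q<\lambda_2$, $N_0=d=1$, $\beta>0$, and
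$$b_1=c_1=1,\qquad b_n=n^{-(1+\beta)/2},\quad c_n=\Theta b_n\quad(n\ge2).\tag{2.11}$$
Then $\sigma_N\asymp\Theta N^{-\beta}$, and both $\sigma_N/\mu_{N+1}$ and $\sum_{n>N}b_nc_n/\mu_n$ are of order $\Theta N^{-1-\beta}$. For all stabilizing gains,
$$g_0=\frac{aK_0L_0}{(K_0-a)(L_0-a)}>a.$$
So Lemma 2.1 and (2.9) give lower bounds on $N$ that are uniform in the gains. With fixed gains, (2.6) and (2.10) give matching upper bounds. This proves:

**Theorem 2.2.** *Consider non-local actuation and sensing, with $\tau_M>0$ fixed and sufficiently small.*

*(i) Fix $A_0,B_0,C_0$ and stabilizing gains with $g_0>0$. If the vector test is feasible at dimension $N$, the scalar test is feasible at every dimension $N'\ge CN^2$. The constant does not depend on $b_n,c_n$ for $n>N_0$.*

*(ii) For (2.11), let $N_{\rm st}$ be the least $N$ at which some stabilizing gains give exponential stability for all delays. Let $N_{\rm vec}$ and $N_{\rm sc}$ be the least $N$ at which some stabilizing gains pass the vector and scalar tests. As $\Theta\to\infty$,*
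$$N_{\rm st}\asymp N_{\rm vec}\asymp\Theta^{\frac1{1+\beta}},\qquad N_{\rm sc}\asymp N_{\rm vec}^{\frac{2+2\beta}{1+2\beta}} .$$

**Remark 2.1.** Letting $\beta\downarrow0$ shows that the exponent 2 in (i) is sharp. On these plants, no analysis of the controller (2.3) can improve the vector test by more than a constant factor in $N$.

## 3 Boundary actuation

### 3.1 Functionals under consideration

From now on $d=1$ and the actuator is of Neumann type. The sensor may be of either type. The delays range over all $C^1$ functions with values in $[\tau_m,\tau_M]$. As in [1], no bound is imposed on their derivatives.

Let $\mathcal H_t$ be the linear span of the restrictions to $[0,t]$ of the closed-loop solutions $\xi=(z,\hat z)$, over all initial states and delays. A *form of degree $p$* on $\mathcal H_t$ is the diagonal of a symmetric $p$-linear map. Nonzero nonnegative forms have even degree.

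**Definition 3.1.** Let $\mathcal N(z)$ be $\|z\|_{H^s}$ or $|\mathcal Cz|$. A *Halanay certificate of degree $p$ for $\mathcal N$* consists of numbers $T_0\ge h>0$ and finitely many nonnegative forms $V_t^1,\dots,V_t^m$ of degree $p$ on $\mathcal H_t$, $t\ge T_0-h$, with two properties.

(a) For all $t\ge T_0$ and $\xi\in\mathcal H_t$, $\ \mathcal N(z(t))^p\le C\sum_iV_t^i(\xi)$.

(b) Along every closed-loop solution, $V=(V^1,\dots,V^m)^T$ is locally absolutely continuous and
$$\dot V(t)\le M_0V(t)+M_1\sup_{[t-h,t]}V\qquad\text{for a.e. }t\ge T_0 .$$
The inequality and the supremum are componentwise. The matrices are fixed, $M_0$ is Metzler, $M_1$ is nonnegative, and $M_0+M_1$ is Hurwitz.

By the vector Halanay inequality [7], a certificate proves exponential decay of $\mathcal N(z(t))$. The forms may depend on time, on the whole past and on derivatives, and may couple the controller with the neglected modes. Property (a) is the usual coercivity of a Lyapunov–Krasovskii functional, required here only on $\mathcal H_t$.

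### 3.2 A lower bound on the degree

Suppose that a certificate exists for some $N\ge N_0$ and some stabilizing gains. We use the input delay to inject small signals, and then use random signs to recover the certificate's values on large ones.

**Step 1: the delay generates arbitrary small inputs.** Let $\bar\tau=(\tau_m+\tau_M)/2$ and $\tau_y\equiv\bar\tau$. Then $u$ is $C^1$ for $t>\bar\tau$. Call a solution $\bar\xi$, with control $\bar u$, *active at* $t_1>\bar\tau$ if $\dot{\bar u}(t_1)\ne0$ and $\tau_u=\bar\tau$ on $[t_1+\bar\tau/2,\infty)$.

Given such a solution, choose $0<\ell<(\tau_M-\tau_m)/4$ so that $\dot{\bar u}$ is continuous and nonzero on $[t_1-\ell,t_1+2\ell]$. Let $\kappa$ be $\ell$ times the minimum of $|\dot{\bar u}|$ there. Put $t_0=t_1+\bar\tau$ and $J=(t_0,t_0+\ell)$.

Let $w\in C_c^1(J)$ with $|w|\le\kappa$. For $t\in J$ the equation
$$\bar u(t-\tau_u(t))=\bar u(t-\bar\tau)+w(t)$$
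has a unique solution $\tau_u(t)\in[\bar\tau-\ell,\bar\tau+\ell]$. Keeping the old delay outside $J$, we obtain an admissible $C^1$ delay. Because $2\ell<\bar\tau$, all delayed arguments used during $J$ precede $t_0$. The new closed-loop solution on $[0,t_0+\ell]$ is therefore exactly $\bar\xi+\xi^w$, where
$$z_n^w(t)=b_n\int_0^te^{-\mu_n(t-r)}w(r)\,dr,\qquad \hat z_n^w=z_n^w\quad(n\le N).\tag{3.1}$$
By scaling, $\xi^w\in\mathcal H_t$ for every $w\in C_c^1(J)$ and $t\le t_0+\ell$.

We next show that $t_1$ can be arbitrarily large. The first mode is simple and unstable, and $F_0$ is Hurwitz. Hence $b_1$, $c_1$ and the first entries of $K_0,L_0$ are nonzero. The analytic kernels $K_0e^{A_0t}L_0$ and $K_0e^{A_0t}B_0$ thus do not vanish identically, and each has a strict sign for small $t>0$.

Take $z_0=\phi_1$ and $\tau_u\equiv\bar\tau$. The first kernel shows that $u$ is nonconstant just after $\bar\tau$, so this solution is active at some time. Given an active solution, perturb it by a small $w\ge0$, $w\not\equiv0$. The second kernel shows that the difference of the two controls is nonconstant on $J$. So one of the two solutions is active at a point of $J$, which is at least $\bar\tau$ later than $t_1$. After finitely many repetitions we have $t_0>T_0$. Fix this solution and the corresponding $J,\kappa$.

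**Step 2: bounded variation.** Let $U=\sum_iV^i$. By (b), $\dot U\le C\sup_{[t-h,t]}U$. All the solutions $\bar\xi+\xi^w$, $|w|\le\kappa$, coincide up to time $t_0$. Gronwall's inequality therefore gives $\dot U\le C_1$ on $J$, uniformly in $w$. Since $U\ge0$,
$$\int_J|\dot U|\,dt\le U(t_0)+2C_1\ell\qquad\text{for all such }w.\tag{3.2}$$

**Step 3: random pulses.** Fix a nonzero $\chi\in C_c^1(0,1)$ with $0\le\chi\le1$. For $j\ge2$ put $\ell_j=2^{-j}\ell$ and
$$\chi_{j,i}(t)=\chi\big((t-t_0)/\ell_j-i\big),\qquad 0\le i<2^j .$$
For levels $j_1,\dots,j_p$, not necessarily distinct, take independent uniform signs $\epsilon_{k,i}$ and set
$$w_\epsilon=\frac\kappa p\sum_{k=1}^p\sum_i\epsilon_{k,i}\,\chi_{j_k,i}.$$
Then $|w_\epsilon|\le\kappa$, so (3.2) applies to $U_\epsilon(t)=U_t(\bar\xi+\xi^{w_\epsilon})$.

Let $\mathcal U_t$ be the symmetric $p$-linear form with $\mathcal U_t(w,\dots,w)=U_t(\xi^w)$. Since $U_\epsilon(t)$ is a polynomial of degree at most $p$ in the signs,
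$$\mathbb E\big[\epsilon_{1,i_1}\cdots\epsilon_{p,i_p}U_\epsilon(t)\big]=p!\,(\kappa/p)^p\,\mathcal U_t(\chi_{j_1,i_1},\dots,\chi_{j_p,i_p}).\tag{3.3}$$

For $T\in J'=(t_0+\ell/2,t_0+\ell)$, let $\chi_j^T$ be the pulse in the last cell of level $j$ that ends by time $T$. It is supported in $(T-2\ell_j,T)$. Apply (3.3) to $\chi_{j_1}^T,\dots,\chi_{j_p}^T$, and put $j_*=\max_kj_k$. The right side vanishes at $t=T-2\ell_{j_*}$, because one pulse has not yet started. Hence
$$|\mathcal U_T(\chi_{j_1}^T,\dots,\chi_{j_p}^T)|\le C\,\mathbb E\int_{T-2\ell_{j_*}}^T|\dot U_\epsilon|\,dt .$$
Integrating in $T$ and using (3.2), we get
$$\int_{J'}|\mathcal U_T(\chi_{j_1}^T,\dots,\chi_{j_p}^T)|\,dT\le C\ell_{j_*},\tag{3.4}$$
with $C$ independent of the levels.

Now take $w^T=\sum_{j=2}^n\ell_j^{-1/p}\chi_j^T$. Property (a), multilinearity and (3.4) give
$$\inf_{T\in J'}\mathcal N\big(z^{w^T}(T)\big)^p\le C\sum_{j=2}^n\ell_j\Big(\sum_{i=2}^j\ell_i^{-1/p}\Big)^p\le Cn.\tag{3.5}$$

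**Step 4: size of the response.** Suppose $1/(2\ell_j)<\lambda_k\le1/\ell_j$ with $2\le j\le n$. Then $e^{-\mu_k(T-r)}\ge e^{-2}$ on the support of $\chi_j^T$. All pulses are nonnegative, so (3.1) gives
$$|z_k^{w^T}(T)|\ge C^{-1}|b_k|\,\ell_j^{1-1/p}.$$
By Lemma 1.1, the sum of $b_k^2$ over this block is at least $C^{-1}\ell_j^{-1/2}$ for all $j$ beyond some $j_0$. Thus, uniformly in $T$,
$$\|z^{w^T}(T)\|_{H^s}^2\ge C^{-1}\sum_{j=j_0}^n\ell_j^{\,3/2-2/p-s}.$$
If $s>3/2-2/p$, this grows exponentially in $n$ and contradicts (3.5). If $s=3/2-2/p$, then (3.5) gives $(n-j_0)^{p/2}\le Cn$, which forces $p=2$.

### 3.3 Construction of certificates and main result

Assume that $\mathrm V(0)$ is feasible, and fix the resulting $V_0$. It satisfies (2.7) for every $N$. Take $h=1+2\tau_M$ and $T_0=h+\tau_M$. Suprema below are over $[t-h,t]$. Constants written $C$ are independent of $N$.

**Degree $p\ge4$.** Let $s<3/2-2/p$ and choose $s'$ with $\max(s,\frac12)<s'<\frac32-\frac2p$. Let $\lambda_{N+1}\ge2q$, and define
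$$\Lambda_j=2^j\lambda_{N+1},\qquad x_j^2=\sum_{n>N,\ \Lambda_j\le\lambda_n<2\Lambda_j}z_n^2,\qquad W=\sum_{j\ge0}\Lambda_j^{ps'/2}x_j^p .\tag{3.6}$$
Since $p$ is even, $W$ is a form of degree $p$ in the current state. By (2.2) and the convexity inequality $px^{p-1}(x'-x)\le x'^p-x^p$,
$$\frac d{dt}x_j^p\le px_j^{p-1}\Big(-\frac{\Lambda_j}2x_j+C\Lambda_j^{1/4}|v|\Big)\le\frac{\Lambda_j}2\Big(-x_j^p+C\Lambda_j^{-3p/4}|v|^p\Big).$$
Put $\vartheta=p(3-2s')/4$. The choice of $s'$ gives $\vartheta>1$, so $\sum_j\Lambda_j^{1-\vartheta}$ converges and
$$\dot W\le-\tfrac12\Lambda_0W+C\Lambda_0^{1-\vartheta}|v|^p.\tag{3.7}$$
To justify termwise differentiation, note that the terms are nonnegative, with summable initial values and summable upper bounds on their derivatives. Their total variations on bounded intervals are therefore summable.

Since $x_j\le\Lambda_j^{-s'/2}W^{1/p}$ and $s'>\max(s,\frac12)$, (2.2) gives
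$$\Big(\sum_{n>N}\lambda_n^sz_n^2\Big)^{1/2}+\Big|\sum_{n>N}c_nz_n\Big|\le CW^{1/p}.\tag{3.8}$$
Take the four components
$$V^1=V_0^{p/2},\quad V^2=W,\quad V^3=\Big(\sum_{N_0<n\le N}e_n^2\Big)^{p/2},\quad V^4=\Big(\sum_{N_0<n\le N}z_n^2\Big)^{p/2}.$$
By (3.8), property (a) holds both for $\|z\|_{H^s}$ and for $|\mathcal Cz|$.

We have $|v|^p\le C\sup V^1$. Convexity and (2.7) give $\dot V^1\le2\delta(|\eta|^p-V^1)$. With (2.4), (3.7) and (3.8), we obtain
$$\begin{aligned}\dot V^1&\le-2\delta V^1+C\sup V^2+C_N\sup V^3,&\dot V^3&\le-\mu V^3,\\ \dot V^2&\le-\tfrac12\Lambda_0V^2+C\Lambda_0^{1-\vartheta}\sup V^1,&\dot V^4&\le-\mu V^4+C_N\sup V^1 .\end{aligned}$$
The only feedback loop joins $V^1$ and $V^2$, and its gain is $O(\Lambda_0^{-\vartheta})$. Hence $M_0+M_1$ is Hurwitz for large $N$.

**Degree $p=2$.** It suffices to treat $s=1/2$. The input $v=(\dot z_1+\mu_1z_1)/b_1$ is a linear function of the history. So the following are quadratic forms:
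$$V^1=V_0,\qquad V^2=e^{-\mu t}\|z_0\|_{H^1}^2,\qquad V^3=\int_0^te^{-\mu r}v(t-r)^2dr .$$
Put $\varphi(r)=e^{-\mu r/2}v(t-r)$. The squared $H^{1/2}$ norm of the forced part of $(z_n)_{n>N_0}$ equals $\iint k(r+r')\varphi(r)\varphi(r')\,dr\,dr'$. By (2.2), the kernel satisfies
$$k(r)=\sum_{n>N_0}\lambda_n^{1/2}b_n^2e^{-(\mu_n-\mu/2)r}\le C/r .$$
Hilbert's inequality bounds the double integral by $C\|\varphi\|_{L^2}^2=CV^3$. This proves (a).

For (b), split the integrals in (2.4) at $r=1$. The part with $r\le1$ is at most $\gamma_N$ times the supremum of $|v|$ over the preceding unit interval. By Cauchy–Schwarz, the other part is at most $\sqrt{V^3}\sum_{n>N}|b_nc_n|\mu_n^{-1/2}e^{-\mu_n/2}$. Thus, for some $\varepsilon_N\to0$,
$$\dot V^1\le-2\delta V^1+C\sup V^2+\varepsilon_N(\sup V^1+\sup V^3),$$
$$\dot V^2=-\mu V^2,\qquad \dot V^3\le-\mu V^3+C\sup V^1 .$$
Again $M_0+M_1$ is Hurwitz for large $N$. Together with Section 3.2, this gives the main result.

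**Theorem 3.1.** *Consider (2.1), (2.3) with $q>\lambda_1$, stabilizing gains, one Neumann actuator and one non-local or boundary sensor. Let the delays range over all $C^1$ functions with values in $[\tau_m,\tau_M]$, $\tau_m<\tau_M$. Let $p\ge2$ be even and $s\ge0$.*

*(i) If a Halanay certificate of degree $p$ for $\|z\|_{H^s}$ exists for some $N\ge N_0$, then*
$$s<\frac32-\frac2p\qquad\text{or}\qquad(p,s)=\Big(2,\frac12\Big).\tag{3.9}$$

*(ii) If (3.9) holds and $\mathrm V(0)$ is feasible, as it is for small $\tau_M$, then such a certificate with at most four components exists for all large $N$.*

*In particular, no certificate for the $H^1$ norm has degree two or four, while degree six is attained for small $\tau_M$ and large $N$.*

**Remark 3.1.** The obstruction concerns the certificate, since Theorem 2.1 gives stability for every $s<3/2$. It is caused by the unrestricted speed of $\tau_u$. If $|\dot\tau_u|$ has a fixed bound, add $V^4=\int_0^te^{-\mu r}\dot v(t-r)^2dr$ to the quadratic certificate. Since $\dot u=-\mathcal K_0\dot X$, we have $\dot V^4\le-\mu V^4+C\sum_{i\le3}\sup V^i$ after enlarging $h$ and $T_0$. Integration by parts gives, for $n>N_0$,
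$$|z_n|\le e^{-\mu t}|z_n(0)|+C|b_n|\lambda_n^{-1}(V^3+V^4)^{1/2}.$$
So degree two then suffices for $H^1$.

## 4 Boundary actuation and boundary measurement

In [1, 3] the delayed output is absorbed by bounding the measured quantity with the functional. We show that quadratic functionals cannot do this when $b,c\in L^2(\Gamma_N)$ and $\int_{\Gamma_N}bc\ne0$.

Suppose that there is a quadratic certificate for $|\mathcal Cz|$. Steps 1–3 did not use the particular form of $\mathcal N$, so (3.5) holds with $p=2$. By (3.1),
$$\mathcal Cz^w(T)=\int_0^Tg(T-r)w(r)\,dr,\qquad g(t)=\sum_nb_nc_ne^{-\mu_nt}.$$
By Lemma 1.1, $g$ has a fixed sign near zero, where $|g(t)|\asymp t^{-1/2}$. Each pulse $\ell_j^{-1/2}\chi_j^T$ of sufficiently high level thus contributes at least $C^{-1}$, with the same sign. The other levels contribute $O(1)$, uniformly in $T$. Hence $|\mathcal Cz^{w^T}(T)|^2\ge C^{-1}n^2$ for large $n$, contradicting (3.5).

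On the other hand, (3.6) with $p=4$ and $s'=3/4$ yields a certificate for $|\mathcal Cz|$. We conclude:

**Theorem 4.1.** *Under the assumptions of Theorem 3.1, let the sensor be a boundary sensor with $\int_{\Gamma_N}bc\ne0$. Then there is no quadratic Halanay certificate for $|\mathcal Cz|$, whatever $N\ge N_0$ is. If $\mathrm V(0)$ is feasible, a certificate of degree four exists for all large $N$.*

**Remark 4.1.** For computing an observer dimension in this configuration, Theorem 2.1 applies directly. Lemma 1.1 gives
$$\gamma_N\le\big(\tfrac2\pi+o(1)\big)\|b\|_{L^2(\Gamma_N)}\|c\|_{L^2(\Gamma_N)}\,\lambda_N^{-1/2}.$$

## 5 Numerical example

For Neumann actuation and non-local sensing, [1, Thm. 4.1] claims $H^1$ stability from the quadratic component $\sum_{n>N}\lambda_nz_n^2$. Theorem 3.1 excludes such a proof. The derivative of this component contains $\sum\lambda_nz_nb_nv$, whereas the Young inequality (4.9) of [1] estimates the sum without the factor $\lambda_n$.

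The statement itself also fails. After the rescaling of Section 2.1, its LMIs are $\mathrm V(\tilde\gamma_N)$ with
$$\tilde\gamma_N=\frac{\|c\|_N}{\mu_{N+1}}\sqrt{\frac{\rho_N}{\lambda_N}},\qquad \rho_N\ge\sum_{n>N}\frac{b_n^2}{\lambda_n}.$$
The additional block for $e_n$, $N_0<n\le N$, decouples in our example because $c_n=0$ for these $n$.

Take the domain of [1]: $\Omega=(0,4/\sqrt3)^2$, with $\Gamma_N$ the bottom side and $q=3$. The eigenvalues are $\lambda_*(m^2+(k-\frac12)^2)$, $m,k\ge1$, where $\lambda_*=3\pi^2/16$. The first nine values of $\lambda_n/\lambda_*$ are
$$1.25,\ \ 3.25,\ \ 4.25,\ \ 6.25,\ \ 7.25,\ \ 9.25,\ \ 10.25,\ \ 11.25,\ \ 13.25 .$$
The ninth belongs to $(m,k)=(1,4)$. We have $N_0=1$ and $a\approx0.687$. Choose
$$b=\sin\frac{\sqrt3\pi x_1}4,\qquad c=\phi_1+\frac{\mu_9}a\phi_9,\qquad N=8,\qquad K_0=L_0=2a,\qquad \delta=\frac a2 .$$
Then $b_n=1$ for the modes with $m=1$, and $b_n=0$ otherwise. Since $1+(k-\frac12)^2>k(k-1)$, we may take $\rho_8=1/(3\lambda_*)$. This gives
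$$a^2\tilde\gamma_8^2=\frac1{33.75\,\lambda_*^2}<\frac1{115}.$$

Let $P^{-1}=Y=\begin{bmatrix}25&5\\5&9/2\end{bmatrix}$. Direct multiplication gives
$$(F_0+\delta I)Y+Y(F_0+\delta I)^T+\frac1{2\delta}\mathcal L_0\mathcal L_0^T=-a\operatorname{diag}\big(1,\tfrac12\big),$$
$$\tilde\gamma_8^2\,\mathcal K_0Y\mathcal K_0^T=100a^2\tilde\gamma_8^2<1 .$$
Take $G_i=0$, then large $R_i$, then small $S_i$. By Schur complements and continuity, $\mathrm V(\tilde\gamma_8)$ holds for all small $\tau_M$. This is true for either ordering of the blocks of $\mathcal C_0$.

However, $\sum_{n>8}b_nc_n/\mu_n=1/a$. By Lemma 2.1 the closed loop is unstable for every constant delay $\tau_u=\tau_y$. Without delay, its positive characteristic root is approximately $0.32$. The corrected constant is $\gamma_8=1/a$, and $\mathrm V(\gamma_8)$ is infeasible because $g_0\gamma_8=4>1$.

## 6 Conclusions

Passing from the scalar to the vector LMIs of [1] can reduce the observer dimension almost to its square root. Additional components do not increase the regularity that quadratic functionals can certify. With one Neumann actuator and a fast-varying input delay, that regularity is determined by the degree, through (3.9).

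Theorem 2.2 compares the two tests of [1], and does not cover every scalar functional. The lower bound on the degree remains open for several actuators sharing one delay, and we make no such claim for sawtooth delays alone.
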